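# Secure Computation of Randomized Functions: Two Outputs and Unlimited Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two semi-honest users compute a randomized function on finite alphabets. Both obtain outputs, and the number of rounds is not limited. Asymptotic and perfect security were known to admit the same functions when only one user has an output, or when the number of rounds is fixed. We determine the input alphabet sizes for which this equivalence holds without either restriction. If one input is binary, every function computable with asymptotic security has a perfectly secure protocol of finite expected length. For ternary inputs we give a function that is computable with asymptotic security but has no perfectly secure protocol, even among protocols that only stop with probability one. For all finite alphabets, asymptotic security is possible exactly when the infimum of the leakage of exact one-letter protocols is zero. When it is positive, the two simulation errors at block length $n$ sum to at least $1-2^{-cn}$, where $c>0$ depends on the problem. We also give the optimal rates for any prescribed leakage per letter.

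## I. Introduction

In secure computation, users who do not trust each other evaluate a function of their joint data. Each should learn only what follows from his or her own input and output. We consider two semi-honest users, who follow the protocol but draw every possible inference from it. Kushilevitz [1] and Beaver [2] characterized the deterministic functions that they can compute with perfect security, and allowing a small error does not enlarge this class [3]. Kilian [4] treated randomized functions with one output. Data [5] extended Kilian's condition to arbitrary input distributions, proved that it also characterizes asymptotic security, and found the optimal rate $H(X_{\mathrm{EQ}}|Y)$.

The strongest extension known to us is due to Data, Kurri, Ravi and Prabhakaran [6]. They allow two outputs, prove the equivalence of asymptotic and perfect security for each *fixed* number of rounds, and find the rate region. Their compactness argument depends on that fixed bound. Perfect security for two outputs is studied further in [7], [8].

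We allow two outputs, any input distribution and unlimited interaction. Let $\Lambda$ be the infimum of the total leakage of protocols that compute one instance exactly.

In Section III-A we show that $\Lambda=0$ implies perfect security, with finite expected length, if one input is binary (Theorem 1). We then give a function with ternary inputs for which $\Lambda=0$ and perfect security is impossible (Theorem 2).

In Section III-B we show that asymptotic security is equivalent to $\Lambda=0$, with an exponential strong converse (Theorem 3). The equivalence in [5] therefore holds for all problems on given input alphabets if and only if one alphabet has at most two symbols. The strong converse strengthens [5] even for one output. We also show that the rate formula of [6] holds on the strictly larger class of all problems with $\Lambda=0$ (Theorem 4).

In Section IV we allow a prescribed leakage rate to each user and give the rate region for every problem (Theorem 5). Both this region and $\Lambda$ involve one-letter protocols with arbitrarily many rounds. We do not claim a finite test for $\Lambda=0$.

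Several tools come from earlier work. We view protocols as bi-martingales [9], as is done in [8]. Grids and product test functions are familiar from separate convexity [10], [11]. The protocol in Theorem 2 resembles the buzzer protocol for AND [12], where a *positive* infimum is not attained. Lemma 2 adapts the continuity arguments of [12], [13] to randomized outputs. Lemma 4 combines the overlapping random sets of [14] with a change of measure, as in [15].

## II. Preliminaries

**Protocol.** A problem is a p.m.f. $q=q_{XY}q_{Z_1Z_2|XY}$ on finite alphabets, with arbitrary support. At block length $n$, Alice holds $X^n$ and Bob holds $Y^n$, drawn i.i.d. from $q_{XY}$. They have private randomness and a common variable $W$, uniform on a finite set and independent of the inputs.

They speak alternately, Alice first. The public history consists of $W$ and the messages so far. It determines whether they stop and, if not, a finite prefix-free code for the next message, which may be empty. They must stop with probability one, and then they output $Z_1^n$ and $Z_2^n$. The final history, including $W$, is the transcript $M$. A protocol is *bounded* if its tree of histories is finite, and *one-letter* if $n=1$. Where rates play no role, we let Alice send $W$.

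A history $v$ is reached with probability $\alpha_v(x^n)\beta_v(y^n)$. A message of Alice splits $\alpha_v$ into a sum of nonnegative vectors and leaves $\beta_v$ unchanged. She can perform any such finite split, and the same holds for Bob. We may assume that each message and output is drawn afresh, given its user's input and the history.

**Notation.** Logarithms are binary, $h$ is the binary entropy, and $\mathrm{TV}$ is total variation distance. Put $A=(X,Z_1)$ and $B=(Y,Z_2)$, with alphabets $\mathcal A$ and $\mathcal B$. The law induced by a protocol has the form
$$p(a^n,b^n,m)=q_{XY}^n(x^n,y^n)\,\alpha_m(a^n)\,\beta_m(b^n).\tag{1}$$
Its *error* is $\mathrm{TV}(p_{A^nB^n},q^n)$, and it is *exact* if the error is zero. The *leakages* to Alice and Bob are
$$\ell_A=I(M;B^n|A^n),\qquad \ell_B=I(M;A^n|B^n).$$
Let $\mathcal E$ be the set of exact bounded one-letter protocols. It is nonempty, because the users can exchange inputs. Define
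$$\Lambda=\inf_{\mathcal E}(\ell_A+\ell_B),\qquad J=I_q(A;B)-I(X;Y).$$

We use two standard facts.

**Fact 1.** Suppose that the laws of $(V,C)$ and $(V',C')$ are within total variation $\eta\le 1/2$, and that $V,V'$ lie in a finite set $\mathcal V$. Then $|H(V|C)-H(V'|C')|\le\eta\log|\mathcal V|+h(\eta)$.

This follows by coupling the pairs and conditioning on whether they agree. The bound does not depend on the alphabet of $C$.

**Fact 2.** Every protocol satisfies $I(X^n;Y^n|M)\le nI(X;Y)$ and
$$I(M;A^n,B^n)=\ell_A+\ell_B+I(A^n;B^n)-I(X^n;Y^n|M).\tag{2}$$

The inequality holds because no message increases the conditional mutual information of the inputs. The identity is the chain rule together with $I(A^n;B^n|M)=I(X^n;Y^n|M)$.

## III. Privacy against Alice & Bob, and Both Compute

### A. Perfect Security

**Definition 1.** A protocol is *perfectly secure* if it is exact and $\ell_A=\ell_B=0$. A problem is *computable with perfect security* if it has such a one-letter protocol, bounded or not.

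**Lemma 1.** Suppose that a sequence of bounded one-letter protocols has error and leakages tending to zero, and expected number of rounds at most $C$. Then there is a perfectly secure one-letter protocol of finite expected length. If each protocol in the sequence has one message, so does this one.

*Proof.* We first bound the number of children of each node. To each child attach the following data, conditioned on reaching it: the law of $(A,B)$, the entropies $H(A|B,M)$ and $H(B|A,M)$, and the expected number of rounds. By Carathéodory's theorem, we can reweight the children so that at most $D=|\mathcal A||\mathcal B|+3$ remain and the average data are unchanged. The average posterior of the speaker's input is preserved, so the new weights define a valid message. Doing this from the root downwards preserves the error, the leakages and the expected number of rounds.

All the protocols now lie in the infinite $D$-ary tree. Take a subsequence along which the stopping decision and the kernels converge at every node. The probability of more than $j$ rounds is at most $C/j$ throughout. Hence the limit protocol stops with probability one, and the laws of $(A,B,M)$ converge in total variation. By Fact 1 the limit is perfectly secure. By Fatou's lemma its expected length is at most $C\lceil\log D\rceil$. ∎

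**Theorem 1.** Suppose that $\Lambda=0$.

1. If $Z_1$ is constant, there is a perfectly secure one-letter protocol with one message.
2. If $\min(|\mathcal X|,|\mathcal Y|)\le2$, there is a perfectly secure one-letter protocol of finite expected length.

*Proof.* Take a sequence in $\mathcal E$ with leakages tending to zero.

**Part 1.** This is the setting of [5]. Let Alice draw the whole transcript from $p_{M|X}$ and send it. The divergence of the old law from the new one is $I(M;Y|X)\le\ell_A$. Pinsker's inequality, Fact 1 and Lemma 1 give the result.

**Part 2.** Assume $\mathcal Y=\{0,1\}$. We modify the protocols so that Lemma 1 applies.

*A grid.* Write $e_t=(1-t,t)$. Call $x$ *ambiguous* if $q_{XY}(x,0)$ and $q_{XY}(x,1)$ are both positive. For each $a=(x,z_1)$ with $q(a)>0$ and $x$ ambiguous, there is a unique $t(a)\in[0,1]$ such that
$$q(y|a)\propto q_{XY}(x,y)\,e_{t(a)}(y).$$
Let $\Gamma$ consist of these numbers and $0,\frac12,1$. It depends only on $q$. Let $\nu_t$ be the law with mean $t$ on the two consecutive points of $\Gamma$ enclosing $t$. It is a point mass if $t\in\Gamma$.

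*Keeping Bob on the grid.* Fix a protocol of the sequence and write $\beta_v=\omega_ve_{t_v}$, discarding nodes with $\omega_v=0$. Suppose Bob speaks at $v$, with children $s$. Put $\pi_s=\omega_s/\omega_v$, so that $\sum_s\pi_st_s=t_v$, and let $\nu'=\sum_s\pi_s\nu_{t_s}$.

For convex $f$, the function $t\mapsto\int f\,d\nu_t$ is a piecewise linear interpolant of $f$, hence convex. Thus $\int f\,d\nu_{t_v}\le\int f\,d\nu'$ for all convex $f$. By Strassen's theorem [16], these inequalities give a kernel $\kappa(\theta'|\theta)$ with mean $\theta$ that carries $\nu_{t_v}$ to $\nu'$. Set
$$\kappa(s,\theta'|\theta)=\kappa(\theta'|\theta)\,\pi_s\nu_{t_s}(\theta')/\nu'(\theta').$$

The new protocol carries a public label $\theta\in\Gamma$, initially $\frac12$. In state $(v,\theta)$, Bob sends $(s,\theta')$ with probability
$$\kappa(s,\theta'|\theta)\,e_{\theta'}(y)/e_\theta(y).$$
These probabilities sum to one because $\kappa$ preserves means. A label with $e_\theta(y)=0$ is never reached on input $y$. Alice's messages and both outputs are drawn as before, ignoring the labels. By induction, state $(v,\theta)$ is reached with probability
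$$\alpha_v(x)\,\omega_v\,\nu_{t_v}(\theta)\,e_\theta(y).\tag{3}$$
The sum over $\theta$ is $\alpha_v(x)\beta_v(y)$. So $(A,B,M)$ keeps its law, where $M$ is the old part of the transcript. In particular the new protocol is exact.

*Leakage.* Let $\Theta$ be the final label. Each new transcript ending in $(m,\theta)$ has likelihood proportional to $\alpha_m(x)e_\theta(y)$. It therefore reveals exactly as much as $(M,\Theta)$. By (3), $\ell_B$ is unchanged and $\ell_A$ increases by $I(\Theta;Y|A,M)$.

Given $(a,m)$, the law of $(Y,\Theta)$ is proportional to $q_{XY}(x,y)\nu_{t_m}(\theta)e_\theta(y)$. If $x$ is not ambiguous, its mutual information is zero. Otherwise it is a continuous function of $t_m$ that vanishes on $\Gamma$.

Along the sequence $I(M;Y|A)\to0$, so $p(1|A,M)-q(1|A)\to0$ in probability. For ambiguous $x$, the map from $t_m$ to $p(1|a,m)$ is a fixed homeomorphism of $[0,1]$, and it sends $t(a)$ to $q(1|a)$. Hence $t_M-t(A)\to0$ in probability on the event that $X$ is ambiguous. Since $t(A)\in\Gamma$, the added leakage tends to zero.

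*Rounds.* The probability of a message with $\theta'=\theta$ does not depend on $y$. So Alice can draw such messages on Bob's behalf, and call on him with the remaining probability. He then draws his message conditioned on $\theta'\ne\theta$. Merge Alice's consecutive messages. Every message of Bob now moves the label by at least $g$, the smallest gap in $\Gamma$.

Under independent uniform inputs the label is the posterior probability of $Y=1$. It is a martingale in $[0,1]$, so its squared increments have expected sum at most $1/4$. Thus Bob sends at most $1/(4g^2)$ messages in expectation. Under $q_{XY}$ the bound is multiplied by at most $2|\mathcal X|$. It is uniform along the sequence, and Lemma 1 applies. ∎

**Remark 1.** Part 2 cannot promise a bounded protocol, as the classical four-point configuration shows (see [9], [11]). Take independent uniform bits and a common output with $q(z|x,y)=e_s(x)e_t(y)$, where
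$$z=(s,t)\in\{(0,\tfrac13),(\tfrac23,0),(1,\tfrac23),(\tfrac13,1)\}.$$
The users first move their pair of posteriors to a uniform corner of $[\frac13,\frac23]^2$. Each corner is the midpoint of an axis-parallel segment joining an output point to the next corner. Repeating these splits gives a perfectly secure protocol. However, no two output points share a coordinate. In a bounded perfectly secure protocol, backward induction would therefore place the root $(\frac12,\frac12)$ at an output point.

We now show that Theorem 1 fails for ternary inputs. Let $X,Y$ be independent and uniform on $\{0,1,2\}$, and put
$$\mathbf 1=(1,1,1),\quad c_0=(0,\tfrac12,1),\quad c_1=(\tfrac12,0,1),\quad d_0=(1,0,0),\quad d_1=(0,1,0).$$
Both users output the same $Z$. Its nine values are pairs $z=(u,u')$ of these vectors, and $q(z|x,y)=w_z\,u(x)\,u'(y)$ with the following weights.

| $u$ | $d_0$ | $d_0$ | $c_0$ | $\mathbf 1$ | $d_1$ | $d_1$ | $c_1$ | $\mathbf 1$ | $c_0$ |
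|---|---|---|---|---|---|---|---|---|---|
| $u'$ | $c_1$ | $\mathbf 1$ | $d_0$ | $d_0$ | $c_0$ | $\mathbf 1$ | $d_1$ | $d_1$ | $c_0$ |
| $10w_z$ | 4 | 6 | 8 | 2 | 1 | 4 | 2 | 3 | 10 |

For each $(x,y)$ these probabilities sum to one.

**Theorem 2.** This problem has $\Lambda=0$, but it has no perfectly secure protocol at any block length.

*Proof.* **The infimum is zero.** Read the subscripts of $c$ and $d$ modulo 2. Put $s_t=(1-2^{-t})\mathbf 1+2^{-t}c_t$. Since $\mathbf 1+c_{t+1}-2c_t=\frac32d_t$, we have
$$s_{t+1}=s_t+\tfrac34\,2^{-t}d_t.\tag{4}$$
Fix $k$. Each user first splits $\mathbf 1=s_k+(\mathbf 1-s_k)$. If either takes the second part, the run *fails*. This has probability at most $2^{1-k}$. Otherwise they perform stages $t=k-1,\dots,0$. Stage $t$ starts from the factors $(s_{t+1},s_{t+1})$.

- Alice splits her factor by (4). If she takes the $d_t$ part, Bob splits $s_{t+1}$ into its $\mathbf 1$ and $c_{t+1}$ parts, and they stop.
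- Otherwise Bob splits his factor by (4). If he takes the $d_t$ part, Alice splits $s_t$ into its $\mathbf 1$ and $c_t$ parts, and they stop.

They output the pair to which their factors are proportional. If they pass every stage, this is $(s_0,s_0)=(c_0,c_0)$, with weight 1. Stage $t$ contributes the weights
$$\tfrac38\,4^{-t},\qquad \tfrac34\,2^{-t}-\tfrac38\,4^{-t},\qquad \tfrac34\,4^{-t},\qquad \tfrac34\,(2^{-t}-4^{-t})$$
to $(d_t,c_{t+1})$, $(d_t,\mathbf 1)$, $(c_t,d_t)$ and $(\mathbf 1,d_t)$, respectively. Summing over all even $t\ge0$ gives the first four weights in the table. Summing over all odd $t$ gives the next four.

With $k$ stages, each output therefore has at most its target probability on every input. On failure the users exchange inputs, and Alice announces an output drawn in proportion to the deficit. This makes the protocol exact.

Let $F$ indicate failure. Given $Z$ and $F=0$, the transcript is independent of the inputs. Hence both leakages are at most
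$$I(M;X,Y|Z)\le H(F)+\Pr[F=1]\log9,$$
which tends to zero as $k\to\infty$.

**Perfect security is impossible.** The inputs are independent, so the users can generate further letters privately. A perfectly secure block protocol would thus give a perfectly secure one-letter protocol. Suppose we have one. Let Alice announce $Z$ at the end, and discard nodes of probability zero.

Consider a leaf $m$ with output $z=(u,u')$. On the rectangle $\operatorname{supp}u\times\operatorname{supp}u'$, privacy makes $p(m|x,y,z)$ independent of both $y$ and $x$. Outside it, $p(m|x,y)=0$ by exactness. So $\alpha_m$ and $\beta_m$ are positive multiples of $u$ and $u'$.

Define a linear map $L:\mathbb R^3\to\mathbb R^2$ by $L\mathbf 1=0$, $Lc_0=(1,0)$ and $Lc_1=(0,1)$. Then $Ld_0=\frac23(-2,1)$ and $Ld_1=\frac23(1,-2)$. Let $K_j$ be the convex cone generated by $Lc_0$, $Lc_1$ and $Ld_j$. Neither cone contains a line: the functional $(1,3)$ is positive on the generators of $K_0$, and $(3,1)$ is positive on those of $K_1$.

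*Claim.* If $L\alpha_v\neq0$, then $L\beta_v\in K_j$ for an index $j$ determined by $\alpha_v$. The same holds with the users exchanged.

To prove it, choose a signed coordinate $\varphi$ of $L$ with $\varphi(\alpha_v)>0$. It vanishes on $\mathbf 1$ and on some $c_i$. In the table, $u'=d_i$ occurs only with $u\in\{\mathbf 1,c_i\}$. Therefore
$$\Phi(\alpha,\beta)=\max(\varphi(\alpha),0)\cdot\operatorname{dist}(L\beta,K_{1-i})$$
vanishes at every leaf. The function $\Phi$ is subadditive in each argument. At any node it is at most a constant times $\|\alpha\|_1\|\beta\|_1/9$, the probability of that node. Expanding the tree below $v$ to depth $r$ gives
$$\Phi(\alpha_v,\beta_v)\le\mathrm{const}\cdot\Pr[\text{more than $r$ rounds}]\longrightarrow0.$$
Thus $L\beta_v\in K_{1-i}$. For the exchanged statement, use that $u=d_{1-i}$ occurs only with $u'\in\{\mathbf 1,c_i\}$. This proves the claim.

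We show by induction that every node has $L\alpha_v=0$ or $L\beta_v=0$. Both vanish at the root. If both vanish at a node, one still vanishes at each child. Suppose next that $L\alpha_v\ne0$ and $L\beta_v=0$. A message of Alice leaves $\beta_v$ unchanged. After a message of Bob, the vectors $L\beta_s$ of the children lie in one cone $K_j$ and sum to zero, so they all vanish. The remaining case is symmetric.

It follows that the output $(c_0,c_0)$ never occurs, which contradicts exactness. ∎

### B. Asymptotic Security

**Definition 2.** A nonnegative triple $(R_0,R_A,R_B)$ is *achievable* if some sequence of protocols with $n\to\infty$ has the following properties:

- the error tends to zero, and $\ell_A+\ell_B=o(n)$;
- $H(W)\le nR_0+o(n)$;
- Alice and Bob send at most $nR_A+o(n)$ and $nR_B+o(n)$ bits in expectation.

A problem is *computable with asymptotic security* if some triple is achievable.

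We also use the *simulation errors*
$$\delta_A=\inf_S\mathrm{TV}(p_{A^nB^nM},\,q^nS_{M|A^n}),\qquad \delta_B=\inf_S\mathrm{TV}(p_{A^nB^nM},\,q^nS_{M|B^n}),$$
where $S$ ranges over kernels. Every problem admits $\delta_A+\delta_B\le1$. Indeed, $\delta_A=0$ if Alice sends her input and Bob draws both outputs and returns hers.

**Theorem 3.** For every problem the following are equivalent.

(a) It is computable with asymptotic security.

(b) $\Lambda=0$.

(c) For every $c>0$, some protocol of some block length $n$ has $\delta_A+\delta_B<1-2^{-cn}$.

If $Z_1$ is constant or $\min(|\mathcal X|,|\mathcal Y|)\le2$, these conditions are equivalent to computability with perfect security. For all sizes $|\mathcal X|,|\mathcal Y|\ge3$, some problem with full-support inputs satisfies them but is not computable with perfect security.

*Proof.* The lemmas used here are proved in the Appendix. Lemma 3 gives (a) ⇒ (b), and Lemma 5 gives (b) ⇒ (a), as detailed in the upper bound of Theorem 4. Pinsker's inequality with $n=1$ gives (b) ⇒ (c). Lemma 4 gives (c) ⇒ (b).

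Perfect security implies (c), and Theorem 1 gives the converse in the stated cases. Theorem 2 settles ternary inputs. For larger alphabets, split the symbol 2 into equally likely copies. Protocols transfer in both directions without added leakage, by ignoring the copy or by choosing it privately. ∎

**Theorem 4.** Suppose that $\Lambda=0$. A nonnegative triple is achievable if and only if
$$R_A\ge I(X;Z_2|Y),\qquad R_B\ge I(Y;Z_1|X),\qquad R_0+R_A+R_B\ge J.\tag{5}$$
Moreover, consider protocols with $H(W)\le nR_0$ in which the users never send more than $nR_A$ and $nR_B$ bits.

1. If (5) fails, their error is at least $1-2^{-cn}$ for some $c>0$ and all large $n$.
2. If the inequalities in (5) are strict, and $Z_1$ is constant or one input is binary, they can attain $\delta_A+\delta_B\to0$.

*Proof.* **Lower bound.** Consider a sequence with vanishing error and the given expected rates. The codes are prefix-free, and only Alice's messages contribute to $I(M;X^n|Y^n)$. Together with Fact 1, this gives
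$$nR_A+o(n)\ge I(M;X^n|Y^n)\ge I(Z_2^n;X^n|Y^n)\ge nI(X;Z_2|Y)-o(n).\tag{6}$$
The bound on $R_B$ is symmetric. By Facts 1 and 2,
$$n(R_0+R_A+R_B)+o(n)\ge H(M)\ge\ell_A+\ell_B+nJ-o(n).\tag{7}$$

For statement 1, let Bob run the protocol alone, using fair coins in place of Alice's bits. Let $Q_2(z_2^n|y^n)$ be the probability that he finishes with output $z_2^n$. Define $Q_1$ likewise for Alice, with an independent copy of $W$. Then
$$p(z_2^n|x^n,y^n)\le2^{nR_A}Q_2(z_2^n|y^n).$$
Considering the event that the two solitary runs produce the same transcript gives
$$p(z_1^n,z_2^n|x^n,y^n)\le2^{n(R_0+R_A+R_B)}Q_1(z_1^n|x^n)\,Q_2(z_2^n|y^n).$$

Fix $\eta>0$, and note that $J=H(Z_1|X)+H(Z_2|Y)-H(Z_1,Z_2|X,Y)$. By the Markov and Hoeffding inequalities, the following hold outside a set of exponentially small $q^n$-probability:
$$Q_1\le2^{n\eta}q^n(z_1^n|x^n),\qquad Q_2\le2^{n\eta}q^n(z_2^n|y^n),$$
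$$q^n(z_1^n|x^n)\,q^n(z_2^n|y^n)\le2^{-n(J-\eta)}q^n(z_1^n,z_2^n|x^n,y^n).$$
The set where they hold has $p$-probability at most $2^{n(R_0+R_A+R_B-J+3\eta)}$. This proves statement 1 when the third inequality in (5) fails. When the first fails, use the bound on $p(z_2^n|x^n,y^n)$ in the same way, with $I(X;Z_2|Y)$ in place of $J$. The second is symmetric.

**Upper bound.** An exact one-letter protocol with transcript $U$ satisfies
$$I(U;X|Y)=I(X;Z_2|Y)+I(U;X|B)\le I(X;Z_2|Y)+\ell_B,$$
and symmetrically for $I(U;Y|X)$. Apply Lemma 5 to members of $\mathcal E$ with leakages tending to zero, and take a diagonal sequence. This achieves (5). For statement 2, apply Lemma 5 to the protocol given by Theorem 1. ∎

**Remark 2.** If $Z_1$ is constant, (5) reduces to $R_A\ge I(X;Z_2|Y)$. The variable $X_{\mathrm{EQ}}$ of [5] is then a function of $X$ and also of $(Y,Z_2)$, and $X-(X_{\mathrm{EQ}},Y)-Z_2$ is a Markov chain. Hence $I(X;Z_2|Y)=H(X_{\mathrm{EQ}}|Y)$, the rate in [5]. The problem of Theorem 2 attains (5), although by [6, Theorem 1] it is not asymptotically securely computable in any fixed number of rounds.

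## IV. Partial Privacy, and Both Compute

Call a nonnegative tuple $(R_0,R_A,R_B,L_A,L_B)$ achievable if Definition 2 holds with its leakage condition replaced by $\ell_A\le nL_A+o(n)$ and $\ell_B\le nL_B+o(n)$. Privacy against Alice alone is the case $L_A=0$, $L_B=\log|\mathcal A|$.

**Theorem 5.** For every problem, the achievable tuples form the closure of the set of nonnegative tuples for which some protocol in $\mathcal E$, with transcript $U$, satisfies
$$R_A\ge I(U;X|Y),\quad R_B\ge I(U;Y|X),\quad L_A\ge I(U;B|A),\quad L_B\ge I(U;A|B),$$
$$R_0+R_A+R_B\ge J+I(U;B|A)+I(U;A|B).$$

*Proof.* **Lower bound.** Inequalities (6) and (7) did not use privacy. Combining them with Lemma 3 gives protocols in $\mathcal E$ that satisfy all five inequalities up to $o(1)$.

**Upper bound.** Use Lemma 5 and a diagonal sequence. ∎

In particular, the infimum of $R_0+R_A+R_B$ with no privacy requirement is $J+\Lambda$. So a problem is computable with asymptotic security exactly when it can be computed without privacy at total rate $J$. A related equivalence, in terms of cut-set bounds, is proved in [6, Theorem 3] for fixed rounds and a restricted class of functions.

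## Appendix: Proofs Omitted from Section III

**Lemma 2.** For each $q$ and $\eta>0$ there is an $\epsilon>0$ with the following property. Every one-letter protocol with error at most $\epsilon$ can be replaced by a member of $\mathcal E$, changing each of
$$H(A|B,M),\quad H(X|B,M),\quad H(B|A,M),\quad H(Y|A,M)$$
by at most $\eta$.

*Proof.* By truncation and Fact 1, it suffices to treat bounded protocols. Let $\mu$ be the smallest positive value of $q(a,b)$, and define $\tau$ by $(\tau\mu)^{|\mathcal A|}=\sqrt\epsilon$. Call $(a,b)$ *forbidden* if $q(a,b)=0$. Call $m$ *good* if the forbidden pairs have conditional probability less than $\sqrt\epsilon$. Then $M$ is good with probability at least $1-\sqrt\epsilon$.

For each $m$, write $p(a,b|m)=q_{XY}(x,y)\alpha(a)\beta(b)$ using (1). Form the bipartite graph on $\mathcal A$ and $\mathcal B$ whose edges are the pairs with $p(a,b|m)\ge\tau$. On an edge we have $\tau\le\alpha(a)\beta(b)\le1/\mu$. If $a=a_0,b_0,a_1,\dots,a_k,b_k=b$ is a shortest path, then $k+1\le|\mathcal A|$ and
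$$\alpha(a)\beta(b)=\frac{\prod_{i=0}^k\alpha(a_i)\beta(b_i)}{\prod_{i=1}^k\alpha(a_i)\beta(b_{i-1})}\ge\tau^{k+1}\mu^k.$$
If also $q_{XY}(x,y)>0$, then $p(a,b|m)\ge\sqrt\epsilon$. So for good $m$, a pair that occurs within one connected component is not forbidden.

Now run the protocol, and let the users announce the components of $A$ and $B$. They *accept* their outputs if $M$ is good, the components coincide, and an announced coin with success probability $\mu/(\mu+\epsilon)$ succeeds. Forbidden pairs are never accepted. Any other pair is accepted with probability at most
$$\frac{\mu}{\mu+\epsilon}\,(q(a,b)+\epsilon)\le q(a,b).$$
On rejection the users exchange inputs, and Alice announces outputs drawn in proportion to the deficit for those inputs. The resulting protocol is in $\mathcal E$.

Rejection has probability at most $\sqrt\epsilon+|\mathcal A||\mathcal B|\tau+\epsilon/\mu$, which tends to zero with $\epsilon$. On acceptance the outputs are unchanged, and the added messages equal a fixed function of $(M,A)$ and also a fixed function of $(M,B)$. Fact 1 finishes the proof. ∎

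**Lemma 3.** For each $q$ and $\eta>0$ there is an $\epsilon>0$ with the following property. For every protocol of any block length $n$ with error at most $\epsilon$, some member of $\mathcal E$ has a transcript $U$ satisfying
$$I(U;X|Y)\le\tfrac1nI(M;X^n|Y^n)+\eta,\qquad I(U;A|B)\le\tfrac1n\ell_B+\eta,$$
and the same two inequalities with the users exchanged.

*Proof.* We use the embedding of [17]. Alice announces a uniform $T\in[n]$ and independently sampled $X^{T-1}$ and $Y_{T+1}^n$. The true inputs occupy position $T$. Alice privately samples $X_i$ given $Y_i$ for $i>T$, and Bob privately samples $Y_i$ given $X_i$ for $i<T$. They run the block protocol and output position $T$.

This one-letter protocol has error at most $\epsilon$ and transcript $U'=(T,X^{T-1},Y_{T+1}^n,M)$. The chain rule gives
$$H(A^n|B^n,M)\le nH(A_T|B_T,U'),\qquad H(X^n|B^n,M)\le nH(X_T|B_T,U').$$
Expanding in the reverse order gives the exchanged inequalities. In every protocol $H(X^n|B^n,M)=H(X^n|Y^n,M)$. By Fact 1, $\frac1nH(A^n|B^n)$ tends to $H_q(A|B)$ as $\epsilon\to0$, uniformly in $n$, and likewise with the users exchanged. Now apply Lemma 2. ∎

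**Lemma 4.** If $\Lambda>0$, there is a $c>0$ such that every protocol of every block length $n$ has $\delta_A+\delta_B\ge1-2^{-cn}$.

*Proof.* Truncation changes the simulation errors by arbitrarily little. So assume that the protocol is bounded, with messages $M_1,\dots,M_r$, and that $\gamma=1-\delta_A-\delta_B>0$.

Let $p_A$ and $p_B$ be the optimal simulated laws. The measure $\min(p,p_A,p_B)$ has mass at least $\gamma$. Its normalization $\tilde p$ has divergence at most $d=\log(1/\gamma)$ from each of $p$, $p_A$ and $p_B$. Below, mutual informations and conditional divergences are computed under $\tilde p$.

For each $S\subseteq[n]$ we have
$$\begin{aligned}
D(\tilde p_{Y_S|X_SY_{S^c}}\,\|\,q_{Y|X}^S)&\le d,\\
\sum_{j\text{ odd}}I(M_j;Y_S|X_S,Y_{S^c},M_{<j})+I(Z_{1,S};Y_S|X_S,Y_{S^c},M)&\le d,\\
I(Z_{1,S};B_S|X_S,B_{S^c},M)&\le d,\\
D(\tilde p_{B_S|A_SB_{S^c}M}\,\|\,q_{B|A}^S)&\le d.
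\end{aligned}\tag{8}$$
The first and last bounds follow from the chain rule for $D(\tilde p\|p)$ and $D(\tilde p\|p_A)$. For the middle two, the product form of the protocol shows that each displayed mutual information vanishes under $p$. Under $\tilde p$, each is therefore at most the corresponding conditional divergence from $p$. For the second bound, these divergences are distinct terms of the chain rule along $(X_S,Y^n),M_1,\dots,M_r,Z_{1,S}$.

Choose two sizes independently and uniformly from $\{\lfloor n/2\rfloor,\dots,n-1\}$. Choose $(T,F,G)$ uniformly among triples in which $F$ and $G$ have these sizes and $F\cup G=[n]\setminus\{T\}$.

Given $S=F\cup\{T\}$, the pair $(T,G)$ can be generated as follows. Order $S$ at random, take $T$ at a position uniform among $\lceil n/2\rceil$ specified positions, and let $G$ consist of $S^c$ and the predecessors of $T$. Hence, if we expand a bound in (8) over the coordinates of $Y_S$ or $B_S$ in this order, the term at $T$ has mean at most $2d/n$.

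Put $E=(T,F,G,X_F,Y_G)$ and $U=(E,M,Z_{1,F},Z_{2,G})$. We obtain
$$I(E;Y_T|X_T)\le2d/n,\tag{9}$$
$$\sum_{j\text{ odd}}I(M_j;Y_T|X_T,E,M_{<j})+I(Z_{1,F};Y_T|X_T,E,M)\le2d/n,\tag{10}$$
$$I(Z_{1,F},Z_{1,T};B_T|X_T,E,M,Z_{2,G})\le2d/n,\tag{11}$$
$$D(\tilde p_{B_T|A_TU}\,\|\,q_{B|A})\le2d/n.\tag{12}$$
The same bounds hold with the users exchanged. Also $D(\tilde p_{A_TB_T}\|q)\le d/n$.

Define a one-letter protocol on inputs $(X_T,Y_T)\sim q_{XY}$. Alice sends $E$, the users send $M_1,\dots,M_r$, Alice sends $Z_{1,F}$, and Bob sends $Z_{2,G}$. They output $Z_{1,T}$ and $Z_{2,T}$. Each item is drawn from its $\tilde p$-conditional law given its user's input and the earlier messages, or arbitrarily where this is undefined. Call the induced law $p'$.

By the chain rule, $D(\tilde p_{A_TB_TU}\|p')$ is the sum of $D(\tilde p_{X_TY_T}\|q_{XY})$ and one conditional mutual information for each item. These terms are bounded as follows:

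- the term for $E$ by (9);
- the terms for the messages and $Z_{1,F}$ by (10) and its exchanged form;
- the term $I(Z_{1,T};Y_T|X_T,U)$ by (11);
- the sum $I(Z_{2,G};X_T|Y_T,E,M,Z_{1,F})+I(Z_{2,T};A_T|Y_T,U)$ by the exchanged form of (11).

Thus $D(\tilde p_{A_TB_TU}\|p')\le11d/n$.

Suppose that $d/n$ could be arbitrarily small. By Pinsker's inequality, (12) and Fact 1, these one-letter protocols would have error tending to zero, with $H(B|A,U)\to H_q(B|A)$ and $H(A|B,U)\to H_q(A|B)$. Lemma 2 would then give $\Lambda=0$. Hence $d/n\ge c$ for some $c>0$. ∎

**Lemma 5.** Let $U$ be the transcript of an exact one-letter protocol of finite expected length. Suppose that $R_0\ge0$, $R_A>I(U;X|Y)$, $R_B>I(U;Y|X)$ and
$$R_0+R_A+R_B>J+I(U;B|A)+I(U;A|B).$$
Then for large $n$ there are protocols with these worst-case rates, vanishing error, $\ell_A\le nI(U;B|A)+o(n)$ and $\ell_B\le nI(U;A|B)+o(n)$. If the one-letter protocol is perfectly secure, then also $\delta_A+\delta_B\to0$.

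*Proof.* Fix a small $\eta>0$. For bounded protocols we use the following result, established in the achievability proof of [18, Theorem 1] before the extra shared randomness is removed.

> With uniform common randomness of some finite rate, and fixed message rates $I(U;X|Y)+\eta$ and $I(U;Y|X)+\eta$, the users can form estimates of $U^n$ with the following property. The inputs, the two estimates and the transcript are within total variation $o(1)$ of $(X^n,Y^n,U^n,U^n,\sigma_n(U^n))$, where the letters are i.i.d. and $\sigma_n$ is deterministic.

The map $\sigma_n$ exists because the common randomness and the messages in that construction are bin indices of prefixes of $U^n$, taken round by round.

For an unbounded protocol, apply this result to the first $r$ rounds. Choose $r$ so that the expected remaining length is below $\eta/2$. The users then finish the $n$ runs one after another in $\lfloor n\eta\rfloor$ slots. In each slot both send one bit, which is zero when they have nothing to send. By the law of large numbers, the quoted statement remains true with $2\eta$ in place of $\eta$.

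Each user now draws the outputs letter by letter from his or her estimate. In the ideal law the transcript is a function of $U^n$, so Fact 1 gives
$$\tfrac1nH(B^n|A^n,M)\ge H(B|A,U)-o(1).\tag{13}$$
If the one-letter protocol is perfectly secure, we also have
$$\mathrm{TV}(p_{A^nB^nM},\,p_{A^nM}\,q^n_{B|A})=o(1).\tag{14}$$
The exchanged statements hold as well.

It remains to reduce the common randomness, which we do by soft covering as in [19]. Put $\rho=I(U;Z_1,Z_2|X,Y)$. Let $\mathcal T$ be the event that both users hold the same complete $u^n$ and that
$$\prod_i p(z_{1i},z_{2i}|x_i,y_i,u_i)\le2^{n(\rho+\eta)}q^n(z_1^n,z_2^n|x^n,y^n).$$
Then $\Pr[\mathcal T]\to1$ by the law of large numbers. Since $W$ is independent of the inputs,
$$f_w(a^n,b^n):=\Pr[a^n,b^n,\mathcal T\mid W=w]\le2^{n(\rho+\eta)}q^n(a^n,b^n).$$
Draw $N\ge2^{n(\rho+2\eta)}$ independent samples $w_1,\dots,w_N$ of $W$. The variance bound and the Cauchy–Schwarz inequality give
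$$\mathbb E\Big\|\frac1N\sum_jf_{w_j}-\mathbb Ef_W\Big\|_1\le2^{-n\eta/2}\sum_{a^n,b^n}\sqrt{q^n\,\mathbb Ef_W}\le2^{-n\eta/2}.$$
Also $\|\mathbb Ef_W-q^n\|_1\to0$. So the protocol that uses $w_j$ for a uniform public index $j$ has vanishing error, with probability tending to one over the sample.

The left sides of (13) and (14) are averages over $W$ of uniformly bounded functions. Their sample averages therefore satisfy the same estimates with probability tending to one. Fix a sample with all these properties. Then (13) and Fact 1 give the leakage bounds. Moreover, $\delta_A$ is at most the left side of (14) plus the error, and similarly for $\delta_B$.

Finally, (2) and the chain rule give
$$I(U;X|Y)+I(U;Y|X)+\rho=J+I(U;B|A)+I(U;A|B).$$
For small $\eta$, the rate $R_0$ and the unused parts of $R_A$ and $R_B$ therefore add up to more than $\rho+2\eta$. So the index $j$ can be formed from three independent uniform strings: the common randomness, a string announced by Alice, and a string announced by Bob. ∎
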